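\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathbf i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\title{The small eigenvalues of symmetrized Toeplitz matrices:\\ a structured Eckart--Young theorem with a sharp logarithmic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T_n[f]$ be the Toeplitz matrix generated by an integrable function $f$, and let $s_1\le\dots\le s_n$ be its singular values. For real Fourier coefficients these are the moduli of the eigenvalues of the symmetrized matrix $Y_nT_n[f]$. Let $\delta_j$ be the least supremum norm of a complex-valued perturbation of $f$ that gives the matrix a kernel of dimension at least $j$. We prove that, for every $\gamma>1$,
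\[
s_j\le\delta_j\le\gamma\,s_m\qquad\text{whenever}\qquad C_\gamma\, j\log(en/j)\le m\le n,
\]
where $C_\gamma$ depends on $\gamma$ only. The order $j\log(en/j)$ is optimal for all $2\le j\le n$. Our dependence on $\gamma$ is also optimal up to an absolute constant: always when $\gamma\ge2$, and for large $n/j$ when $\gamma<2$. If the Fourier coefficients of $f$ are real, those of the perturbation can be taken real, at the cost of a factor $1+1/n$ and of replacing $j$ by a constant multiple of $j+\log^2n$ in the condition on $m$. The complex estimate extends to positive Toeplitz preconditioners whose symbols satisfy a Nikolskii inequality, including all those generated by nonnegative trigonometric polynomials.
\end{abstract}

\noindent\textit{Keywords:} Toeplitz matrices, Hankel matrices, small eigenvalues, structured distance to rank deficiency, preconditioning.

\noindent\textit{MSC:} 15B05, 15A18, 47B35, 65F08.

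\section{Introduction}

Let $f\in L^1([-\pi,\pi])$ have Fourier coefficients $a_k$. Let $T_n[f]=[a_{s-t}]_{s,t=1}^n$, and let $Y_n$ be the matrix that reverses the order of the coordinates. If the $a_k$ are real, then $Y_nT_n[f]$ is real symmetric, and Pestana and Wathen \cite{PW} proposed solving nonsymmetric Toeplitz systems by applying MINRES to it. Ferrari, Furci, Hon, Mursaleen and Serra-Capizzano \cite{FFHMS}, and independently Mazza and Pestana \cite{MP}, proved that the eigenvalues of $Y_nT_n[f]$ are distributed as $\pm|f|$. It is also shown in \cite{FFHMS} that suitable circulant preconditioners change the distribution to $\pm1$ when $f$ is sparsely vanishing. Localization results were added in \cite{BEGMSV}.

A distribution theorem leaves $o(n)$ eigenvalues undetermined, and MINRES is most sensitive to those closest to zero. These are not governed by $|f|$. The symbols $1$ and $e^{\ii j\theta}$ have the same modulus, but the second produces $j$ zero eigenvalues. More generally, if $f$ is within $t$ of a symbol whose Toeplitz matrix has a $j$-dimensional kernel, then $Y_nT_n[f]$ has at least $j$ eigenvalues in $[-t,t]$. This is a very special mechanism, because the kernel of a square Toeplitz matrix is spanned by consecutive shifts of one vector. We show that it nevertheless accounts for the number of small eigenvalues of every Toeplitz matrix up to a logarithmic factor, and we determine the order of that factor.

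Let $s_1\le\dots\le s_n$ be the singular values of $T_n[f]$, and put
\[
\delta_j=\min\{\|\phi\|_\infty:\ \dim\ker T_n[f-\phi]\ge j\},
\]
where $\phi$ is complex-valued. For $\gamma>1$ we write throughout
\[
\kappa=\kappa(\gamma)=\log\Big(1+\frac1{\log\gamma}\Big).
\]
Our main result, Theorem \ref{thm:main}, gives an absolute constant $C_0$ such that
\begin{equation}\label{eq:intro}
s_j\le\delta_j\le\gamma\,s_m\qquad\text{whenever}\qquad
C_0\,j\Big(1+\kappa^2+\kappa\log\frac nj\Big)\le m\le n .
\end{equation}
Nothing is assumed about the smoothness or the zeros of $f$, which may depend on $n$. The estimate is relative, so it applies equally to exponentially small singular values. Theorem \ref{thm:sharp} shows that for $j\ge2$ the condition on $m$ is optimal up to the value of $C_0$. This holds for all $n$ when $\gamma\ge2$, and for large $n/j$ when $\gamma<2$. Real perturbations are treated in Theorem \ref{thm:real}, with an additional loss that affects the order of $m$ only for $j<\log^2n$. As a consequence we characterize the real Toeplitz sequences that are sparsely vanishing.

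The closest earlier result is due to Rump \cite{Rump}. He proved that the spectral distance from a Toeplitz or Hankel matrix to the singular matrices of the same structure equals $s_1$, which corresponds to $j=1$. A related construction appears in Beylkin and Monz\'on \cite{BM}. Larger kernels belong to structured low-rank approximation, which has mainly been studied algorithmically; see \cite{CFP,NP}. For infinite Hankel matrices, the theorem of Adamyan, Arov and Krein \cite{AAK} describes the singular values counted from the largest. Finite counterparts for positive semidefinite Toeplitz and Hankel matrices are proved in \cite{KLMMS,KMS}. They concern approximants of small rank, and an estimate that multiplies the rank by a factor larger than one is empty when $n-j$ is close to $n$. We know of no earlier bound for $\delta_j$, $j\ge2$, by a dimension-free multiple of a singular value near the bottom of the spectrum.

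The symmetry of $Y_nT_n[f]$ is central to the proof. Through it, second-order optimality at a nearest matrix of nullity $j$ becomes a statement about singular values. The outcome is Theorem \ref{thm:minimax}: for some trigonometric polynomial $R$ of degree less than $j$, the Toeplitz matrix of $Rf$, preconditioned by that of $|R|$, has at most $6(j-1)$ singular values below $\delta_j$. There is no logarithm here and no loss in the value. The logarithm enters when $|R|$ is removed by rational approximation.

Some ingredients have well-known ancestors. Critical points of approximation problems are related to singular vectors of infinite Hankel operators in \cite{AAK,BS}. Our rational approximants are the trapezoidal sums of \cite{Stenger} and the products of \cite{Newman}, and rational functions are used to compare singular values in \cite{BT}. Placing zeros at equal increments of a phase is a standard device; see, for example, \cite{LS}.

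Section \ref{sec:prelim} fixes the notation, Section \ref{sec:main} contains the upper bounds, and Section \ref{sec:examples} gives the examples that prove optimality.

\section{Preliminaries on Toeplitz matrices}\label{sec:prelim}

We regard functions of $\theta$ as functions of $z=e^{\ii\theta}\in\T$. Integrals with no indicated measure, and the measure $|Z|$ of a set $Z\subset\T$, refer to $d\theta/2\pi$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\Pi_k$ be the space of complex polynomials of degree at most $k$. We identify $\C^n$ with $\Pi_{n-1}$, so that the Euclidean norm $\|u\|$ is the $L^2$ norm. Set
\[
L_f(p)=\int f z^{1-n}p,\qquad p\in\Pi_{2n-2}.
\]
Then $v^TY_nT_n[f]u=L_f(uv)$ for $u,v\in\Pi_{n-1}$. This bilinear form is symmetric even when the Fourier coefficients are complex.

A \emph{weight} is a function $w\in L^1$ with $w>0$ a.e. We write $\|u\|_w^2=\int|u|^2w$.

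\begin{definition}
Let $s_1^n(f;w)\le\dots\le s_n^n(f;w)$ be the singular values of $T_n[w]^{-1/2}T_n[f]T_n[w]^{-1/2}$, and let
\[
\delta_j^n(f;w)=\inf\{\|\phi/w\|_\infty:\ \dim\ker T_n[f-\phi]\ge j\}.
\]
Both quantities are $+\infty$ when the lower index exceeds the upper one. We omit the upper index when it is $n$, and we omit $w$ when $w=1$.
\end{definition}

If $f$ has real Fourier coefficients and $w$ is even, then $T_n[w]$ is real and commutes with $Y_n$. In this case the $s_i(f;w)$ are the moduli of the eigenvalues of the preconditioned matrix $T_n[w]^{-1}Y_nT_n[f]$.

In general, the $s_i(f;w)$ are the singular values of the form $L_f(uv)$ with respect to $\|\cdot\|_w$. Thus $s_i(f;w)\le t$ if and only if there is an $i$-dimensional subspace $U\subset\Pi_{n-1}$ with
\begin{equation}\label{eq:minmax}
|L_f(uv)|\le t\,\|u\|_w\|v\|_w\qquad(u\in U,\ v\in\Pi_{n-1}).
\end{equation}
Taking $U\subset\ker T_n[f-\phi]$ gives $s_j(f;w)\le\delta_j(f;w)$.

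We use Takagi's factorization in the following form. If a symmetric bilinear form $B$ on a finite-dimensional complex Hilbert space has singular values $\sigma_i$, then the real quadratic form $\Re B(a,a)$ has eigenvalues $\pm\sigma_i$. We also need the classical description of Toeplitz kernels.

\begin{theorem}[{\cite[Part I, Section 5]{HR}}]\label{thm:kernel}
If the kernel of an $n\times n$ Toeplitz matrix has dimension $j\ge1$, then it equals $q\Pi_{j-1}$ for some nonzero $q\in\Pi_{n-j}$.
\end{theorem}

\begin{lemma}\label{lem:dual}
Let $1\le j\le n$. For $0\ne q\in\Pi_{n-j}$ put
\[
\Delta(q)=\max_{0\ne v\in\Pi_{n+j-2}}\frac{|L_f(qv)|}{\int|qv|w}.
\]
Then $\Delta(q)$ is the least value of $\|\phi/w\|_\infty$ for which $q\Pi_{j-1}\subset\ker T_n[f-\phi]$. Consequently $\delta_j(f;w)=\min_q\Delta(q)$, and the infimum defining $\delta_j(f;w)$ is attained.
\end{lemma}

\begin{proof}
The inclusion holds exactly when $L_\phi=L_f$ on $q\Pi_{n+j-2}$. The first assertion is therefore the Hahn--Banach theorem in $L^1(w)$. The function $\Delta$ is continuous and invariant under scaling, so it has a minimum. Theorem \ref{thm:kernel} gives the rest.
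\end{proof}

\section{Main results}\label{sec:main}

We begin with a general result on linear functionals, Lemma \ref{lem:tool}, which gives a minimax description of $\delta_j$. We then compare this description with the singular values, and finally turn to real perturbations.

\subsection{A general tool and a minimax description of $\delta_j$}

\begin{lemma}\label{lem:tool}
Let $k,d\ge0$, let $L$ be a linear functional on $\Pi_{2k+d}$, and let $w$ be a weight. Put
\[
D=\min_{0\ne q\in\Pi_k}\ \max_{0\ne v\in\Pi_{k+d}}\frac{|L(qv)|}{\int|qv|w}.
\]
There is a nonzero $r\in\Pi_d$ such that the form $L(raa')$ on $\Pi_k$, with the norm $\|\cdot\|_{|r|w}$, has at most $3d$ singular values smaller than $D$.
\end{lemma}

\begin{proof}
It suffices to prove the statement with $w\,d\theta/2\pi$ replaced by a nonzero, finite, compactly supported measure $\mu$ on $\C$ that is absolutely continuous with respect to area. Indeed, spread $w\,d\theta/2\pi$ uniformly over the radii in $[1,1+\varepsilon]$ and let $\varepsilon\to0$. The $L^1$ norms converge uniformly on bounded subsets of $\Pi_{2k+d}$, so the values of $D$ converge. The polynomials $r$, once normalized, converge along a subsequence. The Gram matrices then converge to a positive definite limit, and the singular values converge too.

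Fix such a measure $\mu$. We shall use that a rational function which is real $\mu$-a.e.\ is constant. If $D=0$ there is nothing to prove, so we scale $L$ to have $D=1$.

Choose a minimizer $q$ and a corresponding maximizer $v$, normalized so that $p=qv$ satisfies $L(p)=\int|p|\,d\mu=1$. Put $\chi=\bar p/|p|$ and
\[
L_0(P)=L(P)-\int\chi P\,d\mu,\qquad
\Xi(P)=\int\big(|P|-\Re(\chi P)\big)\,d\mu\ge0 .
\]
Note that $\Xi(P)=0$ only if $P$ is a nonnegative multiple of $p$. On $q\Pi_{k+d}$ we have $\Re L(P)\le\int|P|\,d\mu$, with equality at $p$. Differentiating at $p$ shows that $L_0=0$ on $q\Pi_{k+d}$. Since $D=1$, for every nonzero $q'\in\Pi_k$ there is a nonzero $v'\in\Pi_{k+d}$ with $\Re L(q'v')\ge\int|q'v'|\,d\mu$, that is,
\begin{equation}\label{eq:opt}
\Re L_0(q'v')\ge\Xi(q'v').
\end{equation}

\emph{Step 1: first-order information.}
Consider the pairing $L_0(xy)$ on $\Pi_k\times\Pi_{k+d}$. If $q'\ne0$ lies in its left kernel, then \eqref{eq:opt} shows that $q'$ divides $p$. Up to scalars $p$ has finitely many divisors, so the left kernel is $\C q$ and the pairing has rank $k$. The right kernel has dimension $d+1$ and contains $q\Pi_d$, so it equals $q\Pi_d$.

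Fix $x\in\Pi_k$. For small $t>0$ choose $v_t$ satisfying \eqref{eq:opt} with $q'=q+tx$, normalized by $\int|qv_t|\,d\mu=1$. Then
\begin{equation}\label{eq:optt}
0\le\Xi\big((q+tx)v_t\big)\le t\,\Re L_0(xv_t).
\end{equation}
Every limit point $v'$ of $v_t$ as $t\to0$ has $\Xi(qv')=0$, and hence $v_t\to v$. It follows that $\Re L_0(xv)\ge0$. As $x$ is arbitrary, $v$ lies in the right kernel. Therefore
\[
v=qr,\qquad p=q^2r\qquad\text{for some nonzero } r\in\Pi_d .
\]

\emph{Step 2: second-order information.}
For a polynomial $P$ put
\[
\Omega(P)=\frac12\int\Big(\Im\frac Pp\Big)^2|p|\,d\mu\in[0,\infty].
\]
We have $|1+\zeta|-1-\Re\zeta=\frac12(\Im\zeta)^2+O(|\zeta|^3)$ as $\zeta\to0$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\liminf_i\tau_i^{-2}\,\Xi(p+\tau_iP_i)\ge\Omega(P)\qquad\text{if } 0<\tau_i\to0 \text{ and } P_i\to P .
\end{equation}
The set $S=\{y\in\Pi_{k+d}:\Omega(qy)<\infty\}$ is a real vector space. It contains $r\Pi_k$, because $\Omega(qra)\le\frac12\int|r||a|^2d\mu$. Hence
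\[
F(x,y)=\Re L_0(xy)-\Omega(xv+qy)
\]
is a finite real quadratic form on $\Pi_k\times S$. We claim that
\begin{equation}\label{eq:second}
\text{for every } x\in\Pi_k \text{ there is } y\in S \text{ with } F(x,y)\ge0 .
\end{equation}

Fix a real complement $V$ of $\R v$ in $\Pi_{k+d}$. Multiplying $v_t$ by positive factors tending to $1$, we may assume that $v_t=v+y_t$ with $y_t\in V$ and $y_t\to0$. This preserves \eqref{eq:optt}, whose right side becomes $t\Re L_0(xy_t)$. Put $\tau=t+\|y_t\|$. Along a subsequence, $t/\tau\to\lambda$ and $y_t/\tau\to y\in V$, where $\lambda+\|y\|=1$. From \eqref{eq:optt} and \eqref{eq:fatou} we obtain
\[
\Omega(\lambda xv+qy)\le\lambda\,\Re L_0(xy).
\]
If $\lambda=0$, then $y/v$ is a real constant, which is impossible for $0\ne y\in V$. Thus $\lambda>0$, and $y/\lambda$ satisfies \eqref{eq:second}.

\emph{Step 3: counting negative directions.}
For $a,b\in\Pi_k$ take $(x,y)=(a+b,\,r(a-b))$. This substitution is injective. It gives $xy=ra^2-rb^2$ and $xv+qy=2qra$. Since $2(\Im\zeta)^2=|\zeta|^2-\Re\zeta^2$,
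\[
\Omega(2qra)=2\int\Big(\Im\frac aq\Big)^2|p|\,d\mu=\int|r||a|^2d\mu-\Re\int\chi ra^2d\mu .
\]
Consequently
\begin{equation}\label{eq:split}
F\big(a+b,\,r(a-b)\big)=\Big[\Re L(ra^2)-\int|r||a|^2d\mu\Big]-\Re L_0(rb^2).
\end{equation}
Let $\nu$ be the number of singular values of $L(raa')$ smaller than $1$. By Takagi's factorization, the bracket is negative definite on a real subspace of dimension $k+1+\nu$. The form $L_0(rbb')$ has rank at least $k-d$, because it is obtained from a pairing of rank $k$ by restricting one variable to a subspace of codimension $d$. So $-\Re L_0(rb^2)$ is negative definite on a real subspace of dimension at least $k-d$. By \eqref{eq:split}, $F$ is negative definite on a subspace $W$ with
\[
\dim_\R W\ge2k+1-d+\nu .
\]

By Step 1, the vector $(0,v)$ is $F$-orthogonal to the whole space. Hence $F$-orthogonality to $\{0\}\times S$ imposes at most $2(k+d)+1$ real conditions. If $\nu>3d$, some nonzero $(x,y)\in W$ satisfies all of them. For every $y'\in S$ we then have
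\[
F(x,y')=F(x,y)+F(0,y'-y)=F(x,y)-\Omega\big(q(y'-y)\big)<0 .
\]
This contradicts \eqref{eq:second}. Therefore $\nu\le3d$.
\end{proof}

Let $R$ be a nonzero trigonometric polynomial of degree less than $j$, with complex coefficients, and put $r=z^{j-1}R\in\Pi_{2j-2}$. The bilinear form of $Y_{n-j+1}T_{n-j+1}[Rf]$ is
\begin{equation}\label{eq:Rform}
\int Rf\,z^{j-n}aa'=L_f(raa'),\qquad a,a'\in\Pi_{n-j}.
\end{equation}
In particular, it depends on $f$ only through $T_n[f]$.

\begin{theorem}\label{thm:minimax}
Let $f\in L^1$, let $w$ be a weight, and let $1\le j\le n$. Below, $R$ denotes a nonzero trigonometric polynomial of degree less than $j$.
\begin{enumerate}
\item For some $R$ we have $\delta_j(f;w)\le s^{\,n-j+1}_{6j-5}(Rf;|R|w)$.
\item For every $R$ and every $i\ge1$ we have $s^{\,n-j+1}_{i}(Rf;|R|w)\le\delta_{i+j-1}(f;w)$.
\end{enumerate}
In particular $\delta_1(f;w)=s_1(f;w)$, and
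\[
\delta_j(f;w)\le\max_R\, s^{\,n-j+1}_{6j-5}(Rf;|R|w)\le\delta_{7j-6}(f;w).
\]
\end{theorem}

\begin{proof}
The first part follows from Lemma \ref{lem:dual}, formula \eqref{eq:Rform}, and Lemma \ref{lem:tool} with $k=n-j$ and $d=2j-2$.

For the second part we may assume $i+j-1\le n$. Let $\phi$ attain $\delta=\delta_{i+j-1}(f;w)$. There is a nonzero $q\in\Pi_{n-i-j+1}$ such that $L_f=L_\phi$ on $q\Pi_{n+i+j-3}$. For $a\in q\Pi_{i-1}$ and $a'\in\Pi_{n-j}$, the product $raa'$ lies in this space. Thus $|L_f(raa')|\le\delta\|a\|_{|r|w}\|a'\|_{|r|w}$, and the criterion \eqref{eq:minmax} applies.
\end{proof}

\subsection{Spectral results on $Y_nT_n[f]$ and on preconditioned matrices}

To return from $(Rf;|R|w)$ to $(f;w)$, we approximate $|r|$ by the squared modulus of a rational function. The first lemma gives a rough approximation and the second is used to refine it.

\begin{lemma}\label{lem:root}
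Let $l\ge1$ and $h(z)=\prod_{i=1}^{2l}(1-\zeta_iz)$ with $|\zeta_i|<1$. There is a nonzero $g\in\Pi_l$ such that, for every $A>0$,
\[
\big|\{z\in\T:\ \big|\log(|h|/|g|^2)\big|>A\}\big|\le4e^{-A/3}.
\]
\end{lemma}

\begin{proof}
All arguments are taken continuous in the open unit disc and zero at the origin. The function $\vartheta(\theta)=l\theta-\arg h(e^{\ii\theta})$ has derivative $\frac12\sum_i(1-|\zeta_i|^2)/|1-\zeta_iz|^2>0$, and it increases by $2\pi l$ over a period. Let $\theta_1,\dots,\theta_l\in[0,2\pi)$ be the points where $\vartheta\in2\pi\mathbb Z$, and put $g(z)=\prod_i(1-e^{-\ii\theta_i}z)$.

On $\T$, the function $2\arg g-\arg h$ has derivative $\vartheta'$ and jumps by $-2\pi$ at each $\theta_i$. Up to a constant it equals $\vartheta$ reduced modulo $2\pi$, so its values lie in an interval of length $2\pi$. Being bounded and harmonic, it has the same property in the disc. Hence each of the functions $G=(g^2/h)^{\pm1/3}$ satisfies $\Re(\omega G)\ge|G|/2$ for some constant $\omega$ of modulus one. The mean value property and Fatou's lemma give $\int|G|\le2|G(0)|=2$. Markov's inequality completes the proof.
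\end{proof}

\begin{lemma}\label{lem:sech}
Let $\gamma>1$ and $A>0$. There are real numbers $t_1,\dots,t_M$, with $1\le M\le C(1+\kappa^2+\kappa A)$, such that $\Theta(t)=\sum_i\sech(t-t_i)$ satisfies
\[
\max_{[-A,A]}\Theta\le\gamma\min_{[-A,A]}\Theta .
\]
\end{lemma}

\begin{proof}
We take the points of $h\mathbb Z$ in $[-A-B,A+B]$, for suitable $h,B>0$. Let $|t|\le A$.

If $\gamma\ge e^2$, take $B=h=\log\gamma$. Then
\[
\gamma^{-1/2}\le\sech(h/2)\le\Theta(t)\le1+\pi/h\le\gamma^{1/2},
\]
and $M\le3+2A/h\le3+4\kappa A$.

If $\gamma<e^2$, then $\kappa>0.4$. Take $h=1/(\kappa+1)$ and $B=\kappa+4$, which gives the required bound on $M$. By Poisson summation,
\[
\frac h\pi\sum_{i\in\mathbb Z}\sech(t-ih)=1+2\sum_{k\ge1}\sech(\pi^2k/h)\cos(2\pi kt/h).
\]
The right side differs from $1$ by at most $5e^{-\pi^2/h}$. The terms on the left that are omitted from $\Theta$ contribute at most $3e^{-B}$. Hence $|h\Theta(t)/\pi-1|\le\eta$, where $\eta=e^{-\kappa}/10\le\min(1,\log\gamma)/10$. Finally, $(1+\eta)/(1-\eta)\le1+3\eta\le\gamma$.
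\end{proof}

The weight enters the estimates through a Nikolskii constant. Let $\Lambda_n(w)$ be the least number such that
\[
w|u|^2\le\Lambda_n(w)\,\|u\|_w^2\quad\text{a.e., for all } u\in\Pi_{n-1}.
\]
Equivalently, $\Lambda_n(w)=\|w\sum_i|\varphi_i|^2\|_\infty$ for a basis $\{\varphi_i\}$ of $\Pi_{n-1}$ that is orthonormal in $L^2(w)$. Thus $\Lambda_n(w)\ge n$ and $\Lambda_n(1)=n$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Let $f\in L^1$, let $w$ be a weight with $\Lambda=\Lambda_n(w)<\infty$, and let $1\le j\le n$ and $\gamma>1$. Then
\[
s_j(f;w)\le\delta_j(f;w)\le\gamma\,s_m(f;w)
\]
for every integer $m\ge C_0\,j\big(1+\kappa^2+\kappa\log(\Lambda/j)\big)$.
\end{theorem}

\begin{proof}
Only the second inequality needs proof, and by Theorem \ref{thm:minimax} we may assume $j\ge2$. Put
\[
l=j-1,\qquad k=n-j,\qquad\varepsilon=1-\gamma^{-1/2},\qquad A=3\log\frac{4\Lambda}{\varepsilon j}.
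\]
Let $\Theta$ and $M$ be given by Lemma \ref{lem:sech}. Since $1/\varepsilon\le1+2/\log\gamma\le2e^\kappa$, we have $M\le C(1+\kappa^2+\kappa\log(\Lambda/j))$. Set $E=2lM$. We shall prove that
\begin{equation}\label{eq:transfer}
s_i^{\,k+1}(Rf;|R|w)\le\gamma\,s_{i+2j+2E}(f;w)
\end{equation}
for all $i\ge1$ and all nonzero $R$ of degree less than $j$. The theorem then follows from the first part of Theorem \ref{thm:minimax}, with $i=6j-5$.

We may assume that $m'=i+2j+2E\le n$. By continuity we may also assume that $r=z^lR$ has no zeros on $\T$. After scaling $r$, we have $|r|=|h|$ on $\T$ for some $h$ as in Lemma \ref{lem:root}. Let $g$ be given by that lemma, and put
\[
\psi=\Theta\big(\log(|r|/|g|^2)\big),\qquad Z=\big\{z\in\T:\ \big|\log(|r|/|g|^2)\big|>A\big\}.
\]
Then $|Z|\le\varepsilon j/\Lambda$, and $\psi_0\le\psi\le\gamma\psi_0$ outside $Z$ for some constant $\psi_0>0$.

With $c_\ell=e^{t_\ell}$ we have
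\[
\psi=|r|\sum_{\ell=1}^M\frac{2c_\ell|g|^2}{|r|^2+c_\ell^2|g|^4}.
\]
Over a common denominator, the sum is a quotient of nonnegative trigonometric polynomials of degrees at most $E-l$ and $E$. By the Fej\'er--Riesz theorem,
\[
\psi=|r|\,\frac{|\alpha|^2}{|\beta|^2}\qquad\text{for some nonzero }\alpha\in\Pi_{E-l},\ \beta\in\Pi_E .
\]
For $x\in\Pi_{k-E}$ and $x'\in\Pi_{k-E+l}$ define
\[
a=\beta x,\qquad a'=\alpha x',\qquad u=r\alpha x,\qquad v=\beta x' .
\]
Then $a,a'\in\Pi_k$ and $u,v\in\Pi_{n-1}$. Moreover
\begin{equation}\label{eq:exchange}
uv=raa',\qquad|u|^2=\psi\,|r||a|^2,\qquad|v|^2=\psi^{-1}|r||a'|^2 .
\end{equation}

Next we dispose of $Z$. The form $\int_Z|u|^2w$ on $\Pi_{n-1}$ has trace at most $\Lambda|Z|\le\varepsilon j$ with respect to $\|\cdot\|_w$. It is therefore at most $\varepsilon\|u\|_w^2$ on a subspace $\mathcal G$ of codimension at most $j$. On $\mathcal G$ we have $\|u\|_w^2\le\gamma^{1/2}\int_{\T\setminus Z}|u|^2w$. If $u,v\in\mathcal G$, then \eqref{eq:exchange} gives
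\begin{equation}\label{eq:norms}
\|u\|_w^2\le\gamma^{3/2}\psi_0\,\|a\|_{|r|w}^2,\qquad
\|v\|_w^2\le\gamma^{1/2}\psi_0^{-1}\|a'\|_{|r|w}^2 .
\end{equation}

Let $t=s_{m'}(f;w)$, and let $U$ be an $m'$-dimensional space satisfying \eqref{eq:minmax}. Put
\[
\mathcal A=\{\beta x:\ r\alpha x\in U\cap\mathcal G\},\qquad
\mathcal A'=\{\alpha x':\ \beta x'\in\mathcal G\},
\]
with $x,x'$ as above. The space $r\alpha\Pi_{k-E}$ has codimension $E+l$ in $\Pi_{n-1}$, so $\dim\mathcal A\ge m'-j-E-l$. The codimension of $\mathcal A'$ in $\Pi_k$ is at most $E-l+j$. By \eqref{eq:exchange} and \eqref{eq:norms},
\begin{equation}\label{eq:small}
|L_f(raa')|\le\gamma t\,\|a\|_{|r|w}\|a'\|_{|r|w}\qquad(a\in\mathcal A,\ a'\in\mathcal A').
\end{equation}
Consider those $a\in\mathcal A$ for which $L_f(ra\,\cdot)$ vanishes on the orthogonal complement of $\mathcal A'$ in $(\Pi_k,\|\cdot\|_{|r|w})$. They form a space of dimension at least $m'-2j-2E=i$, and for them \eqref{eq:small} holds with every $a'\in\Pi_k$. This proves \eqref{eq:transfer}.
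\end{proof}

The case $w=1$ is \eqref{eq:intro}. In terms of eigenvalue counts, the theorem reads as follows.

\begin{corollary}\label{cor:count}
Let $f\in L^1$ have real Fourier coefficients, and let $w$ be an even weight with $\Lambda=\Lambda_n(w)<\infty$. For $t\ge0$ let $N(t)$ be the number of eigenvalues of $T_n[w]^{-1}Y_nT_n[f]$ in $[-t,t]$, and let
\[
\nu(t)=\max\{\dim\ker T_n[f-\phi]:\ \phi\text{ complex-valued},\ |\phi|\le tw\}.
\]
Then, for every $\gamma>1$,
\[
\nu(t)\le N(t)\le2C_0\,\nu(\gamma t)\Big(1+\kappa^2+\kappa\log\frac{\Lambda}{\nu(\gamma t)}\Big),
\]
where the right side is $0$ if $\nu(\gamma t)=0$.
\end{corollary}

\begin{proof}
The first inequality restates $s_j\le\delta_j$. If $\nu(\gamma t)=0$, use $\delta_1=s_1$. The case $\nu(\gamma t)=n$ is trivial. Otherwise take $j=\nu(\gamma t)+1\le2\nu(\gamma t)$. Then $\delta_j>\gamma t$, so $s_m>t$ for the least $m$ allowed by Theorem \ref{thm:main}. Thus $N(t)\le m-1$.
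\end{proof}

\begin{remark}
Suppose that $w=|h|$ for a nonzero trigonometric polynomial $h$ of degree $b$. Then $w|u|^2$ is the modulus of a polynomial $P$ of degree less than $2(n+b)$, and $\|P\|_\infty\le2(n+b)\|P\|_1$. Hence $\Lambda_n(w)\le2(n+b)$. This covers band preconditioners with nonnegative symbol and, for banded matrices, the preconditioner $T_n[|f|]$ of \cite{Pestana}. For the latter, $\nu(t)$ is the largest nullity produced by a relative perturbation of $f$ of size $t$.
\end{remark}

\subsection{Real perturbations and sparsely vanishing sequences}

In this subsection $w=1$ and $f$ has real Fourier coefficients. Let $\delta_j^\R(f)$ be defined like $\delta_j(f)$, with $\phi$ restricted to functions with real Fourier coefficients. The perturbed symmetrized matrix is then real symmetric as well.

\begin{theorem}\label{thm:real}
There is an absolute constant $C_1$ such that, for $n\ge2$, $1\le j\le n$, and every integer $J\ge C_1(j+\log^2n)$,
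\[
\delta_j(f)\le\delta_j^\R(f)\le\Big(1+\frac1n\Big)\delta_J(f).
\]
\end{theorem}

\begin{proof}
We first prove the crude bound
\begin{equation}\label{eq:crude}
\delta_j^\R(f)\le8n\,\delta_j(f).
\end{equation}
Let $q$ minimize $\Delta$ in Lemma \ref{lem:dual}, and let $q^\#$ have the conjugate coefficients. Since $T_n[f]$ is real, $\Delta(q^\#)=\Delta(q)=\delta_j(f)$. The polynomial $q_\alpha=e^{\ii\alpha}q+e^{-\ii\alpha}q^\#$ has real coefficients. At each $z\in\T$ it satisfies
\[
|q_\alpha|\ge(|q|+|q^\#|)\,|\cos(\alpha-\alpha_0(z))|
\]
for some real $\alpha_0(z)$. By averaging, there is an $\alpha$ for which the set $\{4n|q_\alpha|<|q|+|q^\#|\}$ has measure at most $1/(4n)$. In particular $q_\alpha\neq0$. Since $\|P\|_\infty\le2n\|P\|_1$ on $\Pi_{2n-2}$, this set carries at most half of the integral of $|P|$ for any $P\in\Pi_{2n-2}$. Therefore
\[
|L_f(q_\alpha v)|\le\delta_j(f)\int(|qv|+|q^\#v|)\le8n\,\delta_j(f)\int|q_\alpha v|\qquad(v\in\Pi_{n+j-2}).
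\]
Lemma \ref{lem:dual} gives $\phi$ with $\|\phi\|_\infty\le8n\delta_j(f)$ and $q_\alpha\Pi_{j-1}\subset\ker T_n[f-\phi]$. This space is spanned by real vectors, so the inclusion persists when $\phi(z)$ is replaced by $\frac12(\phi(z)+\overline{\phi(\bar z)})$. This proves \eqref{eq:crude}.

Now assume $J\le n$, as we may. Let $\phi$ attain $\delta_J(f)$, and let $W=q\Pi_{J-1}\subset\ker T_n[f-\phi]$ with a new nonzero $q\in\Pi_{n-J}$. Let $\T_\pm$ be the upper and lower half circles, and put $\eta=1/(28n^3)$. Let $V_\pm\subset W$ be the spectral subspace of the form $\int_{\T_\mp}|u|^2$ on $W$ for the eigenvalues below $3\eta^2$. We claim that
\begin{equation}\label{eq:halves}
\dim V_++\dim V_-\ge J-b\qquad\text{for some } b\le C\log^2n .
\end{equation}

Take the least integer $I$ with $n2^{-I}\le\eta^2$, put $K=\lceil\log(1/\eta)\rceil$, and define
\[
A_\pm=\prod_{i=0}^I\big(z(\sin\theta\pm2^{-i})\big)^K .
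\]
These are polynomials in $z$ of degree $b=2K(I+1)\le C\log^2n$. The set $Z=\{|\sin\theta|<2^{-I}\}$ has measure at most $2^{-I}$, so $\int_Z|u|^2\le\eta^2\|u\|^2$ on $\Pi_{n-1}$. For $2^{-I}\le\xi\le1$, all the quotients $|\xi-2^{-i}|/(\xi+2^{-i})$ are at most $1$, and one of them is at most $1/3$. Hence $|A_\pm|\le\eta|A_\mp|$ on $\T_\mp\setminus Z$.

If \eqref{eq:halves} failed, there would be a nonzero $x\in\Pi_{J-b-1}$ such that $u_\pm=A_\pm xq$ is orthogonal to $V_\pm$ for both signs. Then
\[
3\eta^2\|u_\pm\|^2\le\int_{\T_\mp}|u_\pm|^2\le\eta^2\|u_\mp\|^2+\eta^2\|u_\pm\|^2 .
\]
Adding the two inequalities gives a contradiction.

For $C_1$ large enough, one of the two spaces has dimension at least $m=\lceil3C_0j\rceil$. Suppose it is $V_+$; the other case is symmetric. Let $\phi_1=\phi$ on $\T_+$, and extend it by $\phi_1(\bar z)=\overline{\phi_1(z)}$. Then $\phi_1$ and $f_1=f-\phi_1$ have real Fourier coefficients. For $u\in V_+$,
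\[
\|T_n[f_1]u\|\le\|(\phi-\phi_1)u\|\le2\sqrt3\,\eta\,\delta_J(f)\|u\| .
\]
For $\gamma=n$ we have $\kappa\le\min(1,1/\log n)$, so Theorem \ref{thm:main} gives $\delta_j(f_1)\le n\,s_m(f_1)$. Together with \eqref{eq:crude}, this yields
\[
\delta_j^\R(f_1)\le16\sqrt3\,n^2\eta\,\delta_J(f)\le\delta_J(f)/n .
\]
The theorem follows from $\delta_j^\R(f)\le\|\phi_1\|_\infty+\delta_j^\R(f_1)$.
\end{proof}

Recall from \cite{FFHMS} that a matrix sequence $\{A_n\}_n$ is \emph{sparsely vanishing} if
\[
\lim_{t\to0}\,\limsup_{n\to\infty}\,\frac1n\#\{i:\sigma_i(A_n)<t\}=0 .
\]
For $A_n=T_n[f]$ with a fixed $f$, this means $f\ne0$ a.e. The next criterion needs no generating function.

\begin{corollary}
Let $A_n$ be arbitrary real $n\times n$ Toeplitz matrices. Then $\{Y_nA_n\}_n$ is sparsely vanishing if and only if $\dim\ker(A_n-E_n)=o(n)$ for all real Toeplitz matrices $E_n$ with $\|E_n\|\to0$.
\end{corollary}

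\begin{proof}
Necessity holds because $A_n$ has at least $\dim\ker(A_n-E_n)$ singular values in $[0,\|E_n\|]$.

Suppose that the sequence is not sparsely vanishing. Then there are $\varepsilon>0$ and $t_n\to0$ such that, along a subsequence, $A_n$ has at least $\varepsilon n$ singular values below $t_n$. Choose $\varepsilon'\in(0,1)$ with $C_0\varepsilon'(2+\log(1/\varepsilon'))<\varepsilon$. Put $J=\lfloor\varepsilon'n\rfloor$ and $j=\lfloor J/(2C_1)\rfloor$. For large $n$ in the subsequence, Theorem \ref{thm:main} with $\gamma=2$ gives $\delta_J\le2t_n$, and Theorem \ref{thm:real} gives $\delta_j^\R\le4t_n$. Since $j/n$ is bounded below, the stated condition fails.
\end{proof}

\section{Examples and optimality}\label{sec:examples}

Here $w=1$. The examples are analytic rather than numerical, and they rely on one observation. Suppose that $\Re(Rf)\ge b|R|$ a.e., where $b>0$ and $R$ is a nonzero trigonometric polynomial of degree less than $j$. Then $\Re\int Rf|a|^2\ge b\|a\|_{|R|}^2$ for all $a$, so $s_1^{\,n-j+1}(Rf;|R|)\ge b$. By the second part of Theorem \ref{thm:minimax},
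\begin{equation}\label{eq:sector}
\Re(Rf)\ge b|R|\ \text{ a.e.}\quad\Longrightarrow\quad\delta_j(f)\ge b .
\end{equation}

\begin{example}\label{ex:sign}
Let $f=\sgn\cos\theta$, which is an affine function of the piecewise constant symbol tested in \cite{FFHMS}. With $R=\cos\theta$, \eqref{eq:sector} gives $\delta_2(f)\ge1$. All the singular values of $T_n[f]$ are less than $1$. So for $j\ge2$, Theorem \ref{thm:main} fails with $\gamma=1$ for every $m\le n$.

By the Toeplitz version \cite{Basor} of the Landau--Widom formula \cite{LW}, for fixed $0<t<1$ the number of eigenvalues of $T_n[f]$ in $(-t,t)$ is
\begin{equation}\label{eq:LW}
\Big(\frac2{\pi^2}+o(1)\Big)\log\frac{1+t}{1-t}\,\log n\qquad(n\to\infty).
\end{equation}
\end{example}

For large $\gamma$, this example has only about $\gamma^{-1}\log n$ singular values below $1/\gamma$. The next one has many more. Its phase changes on a geometric sequence of scales, and each scale carries an approximate null vector.

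\begin{example}\label{ex:scales}
For every $\gamma\ge2$ we construct a unimodular $f$ with real Fourier coefficients such that
\begin{equation}\label{eq:ex2a}
\Re\big((z-1)f\big)\ge\tfrac12|z-1|\quad\text{a.e.,}
\end{equation}
and such that, for all $n\geq1$ and an absolute constant $c_1\in(0,1]$,
\begin{equation}\label{eq:ex2b}
\#\Big\{i:\ s_i(f)<\frac1{20\gamma}\Big\}\ge c_1\frac{\log n}{\log\gamma}-1 .
\end{equation}

For $0<\rho\le\frac12$ and $a=1-\rho$, put
\[
h_\rho(z)=\rho^{1/3}(1-z)^{-1/6}(1-az)^{-2/3},\qquad f_\rho=\bar z\,\overline{h_\rho}/h_\rho .
\]
The function
\[
G=\frac{(1-az)^2}{1-z}=\frac{\rho^2}{1-z}+2a\rho+a^2(1-z)
\]
has positive real part, and $h_\rho=\rho^{1/3}(1-z)^{-1/2}G^{-1/3}$. For $0<\theta<2\pi$ we have $\arg(1-z)=(\theta-\pi)/2$ and $\arg(z-1)=(\theta+\pi)/2$. Hence $\arg((z-1)f_\rho)=\frac23\arg G$, and $f_\rho$ satisfies \eqref{eq:ex2a}. Also, up to absolute constant factors,
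\begin{equation}\label{eq:profile}
|h_\rho(e^{\ii\theta})|^2\asymp\frac1{|\theta|}\min\Big(\frac{|\theta|}\rho,\frac\rho{|\theta|}\Big)^{2/3}\qquad(0<|\theta|\le\pi).
\end{equation}

Let $u_\rho\in\Pi_{n-1}$ be the Taylor polynomial of $h_\rho$. For $0\le t\le1$ and $|\zeta|\le1$ we have $|1-t\zeta|\ge|1-\zeta|/2$. Thus $|h_\rho(tz)|\le2|h_\rho(z)|$ and $|h_\rho'(tz)|\le4|h_\rho(z)|/|1-z|$ for $z\in\T\setminus\{1\}$. It follows that $h_\rho$ belongs to the Hardy space $H^2$ and that
\[
\big|h_\rho(z)-h_\rho\big((1-\tfrac1n)z\big)\big|\le4|h_\rho(z)|\min\Big(1,\frac1{n|1-z|}\Big).
\]
Since $1-(1-1/n)^k\ge\frac12$ for $k\ge n$, Parseval's identity and \eqref{eq:profile} give
\begin{equation}\label{eq:tail}
\|h_\rho-u_\rho\|\le C(n\rho)^{-1/3}.
\end{equation}

Let $\Gamma\ge2$. For $i\ge1$ put $\rho_i=\Gamma^{-2i}$ and $I_i=\{\rho_i/\Gamma<|\theta|\le\Gamma\rho_i\}$. These sets are disjoint. Define $f=f_{\rho_i}$ on $I_i$, and $f=f_{\rho_1}$ for $|\theta|>1/\Gamma$. Then $f$ is unimodular, satisfies \eqref{eq:ex2a}, and has real Fourier coefficients.

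The functions $g_i=h_{\rho_i}\mathbf 1_{I_i}$ are orthogonal. By \eqref{eq:profile}, they satisfy $\|g_i\|\ge c$ and $\|h_{\rho_i}-g_i\|\le C\Gamma^{-1/3}$. Let $M$ be the number of indices $i\geq1$ with $n\rho_i\ge\Gamma$, so that $M\ge\frac12\log n/\log\Gamma-\frac32$. The function $f_{\rho_i}h_{\rho_i}=\bar z\,\overline{h_{\rho_i}}$ has only negative frequencies. For $i\le M$, \eqref{eq:tail} therefore gives
\[
\|u_{\rho_i}-g_i\|\le C\Gamma^{-1/3},\qquad
\|T_n[f]u_{\rho_i}\|\le\|fu_{\rho_i}-f_{\rho_i}h_{\rho_i}\|\le C\Gamma^{-1/3}.
\]
The nonnegative form
\[
\Big\|\sum_ix_i(u_{\rho_i}-g_i)\Big\|^2+\Big\|T_n[f]\sum_ix_iu_{\rho_i}\Big\|^2,\qquad x\in\C^M,
\]
has trace at most $CM\Gamma^{-2/3}$. It is thus at most $2C\Gamma^{-2/3}\|x\|^2$ on a subspace of dimension at least $M/2$. Take $\Gamma=(C_2\gamma)^3$ with a large absolute constant $C_2$. For nonzero $x$ in this subspace, the polynomial $u=\sum_ix_iu_{\rho_i}$ satisfies $\|u\|\ge c\|x\|/2$ and $\|T_n[f]u\|<\|u\|/(20\gamma)$. This proves \eqref{eq:ex2b}.
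\end{example}

\begin{theorem}\label{thm:sharp}
There is an absolute constant $c_0>0$ with the following property. Let $2\le j\le n$ and $\gamma>1$. If $\gamma<2$, assume also that $n/j$ exceeds a threshold depending only on $\gamma$. Then there are a unimodular $f$ with real Fourier coefficients and an integer $m$ such that
\[
c_0\,j\Big(1+\kappa^2+\kappa\log\frac nj\Big)\le m\le n
\qquad\text{and}\qquad\delta_j(f)>\gamma\,s_m(f).
\]
If $\gamma\ge2$, they can be chosen so that $\|E\|>\gamma s_m(f)$, in the spectral norm, for every Toeplitz matrix $E$ with $\dim\ker(T_n[f]-E)\ge j$.
\end{theorem}

\begin{proof}
Put $l=j-1$. For any symbol $f_0$, the matrix $T_n[f_0(z^l)]$ is permutation similar to a direct sum of $l$ matrices $T_{n'}[f_0]$, each of size $n'\ge\lfloor n/l\rfloor\ge n/(2j)$.

Let $\gamma<2$ and take $f=\sgn\cos l\theta$. By \eqref{eq:sector} with $R=\cos l\theta$, we have $\delta_j(f)\ge1$. In this range $\log\frac{\gamma+1}{\gamma-1}\ge\kappa$. By \eqref{eq:LW}, at least $\pi^{-2}l\kappa\log(n/j)$ singular values lie below $1/\gamma$ when $n/j$ is large. For large $n/j$ we also have $\kappa\log(n/j)\ge1+\kappa^2$, and the claim follows.

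Let $\gamma\ge2$. Every Toeplitz matrix $E$ has a symbol $\phi$ with $\|\phi\|_\infty\le10\|E\|$. Such bounds are well known \cite{BaTi}, and this one has a short proof. If $E$ is Hermitian and $\|E\|\le1$, then $I+E$ is generated by a positive measure $\mu$, by the Carath\'eodory--Toeplitz theorem. Let $F_n$ be the Fej\'er kernel of degree $n-1$. The values of $F_n*\mu$ are Rayleigh quotients of $I+E$, so they are at most $2$. The kernel $V=(1+2\cos n\theta)F_n$ has Fourier coefficients $1$ at all frequencies of modulus at most $n$, and $-F_n\le V\le3F_n$. Hence $V*\mu-1$ is a symbol of $E$ bounded by $5$. A general $E$ is split into its Hermitian and skew-Hermitian parts.

Now take $f=f_0(z^l)$, with $f_0$ from Example \ref{ex:scales}. By \eqref{eq:sector} with $R=z^l-1$, we have $\delta_j(f)\ge1/2$. Thus $\|E\|\ge1/20$ for every $E$ as in the statement. Put $X=\log(n/j)/\log\gamma$. By \eqref{eq:ex2b}, at least $l(c_1X-2)$ singular values lie below $1/(20\gamma)$. Alternatively, the symbol $f=z^l$ has $s_l(f)=0$ and $s_j(f)=1$, so it allows $m=l$. The better of the two choices gives
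\[
m\ge l\max(1,c_1X-2)\ge\frac{c_1}{8}\,j(1+X).
\]
Since $\kappa\le\min(1,1/\log\gamma)$, the proof is complete.
\end{proof}

An example for $\gamma=2$ is also an example for every smaller $\gamma$. So for each fixed $\gamma>1$, the order $j\log(en/j)$ is optimal throughout the range $2\le j\le n$.

\section{Conclusions}

We have compared the small singular values of an arbitrary Toeplitz matrix with the size of the symbol perturbations that create a large kernel. For real matrices, this describes the number of eigenvalues of $Y_nT_n[f]$ near zero at every size and every scale, up to an arbitrarily small relative change of the threshold and a logarithmic factor. For $\gamma\ge2$ and $j\ge2$, the number of singular values at most $t$ needed to guarantee nullity $j$ after a complex perturbation of size $\gamma t$ is of exact order
\[
j\Big(1+\frac{\log(n/j)}{\log\gamma}\Big).
\]
Theorem \ref{thm:minimax} shows that the logarithm disappears after multiplication of the symbol by a suitable trigonometric polynomial, followed by preconditioning with its modulus.

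Several questions remain. We do not know whether the term $\log^2n$ in Theorem \ref{thm:real} is necessary. The multiplier $R$ comes from a nonconvex minimization, and we give no efficient method for finding it. Circulant preconditioners, block symbols and multilevel symbols are not covered by our proofs.

\end{document}
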